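\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Range}{Rg}
\DeclareMathOperator{\diag}{diag}

\newtheorem{teo}{Theorem}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{coro}[teo]{Corollary}
\newtheorem{ateo}{Theorem}[section]
\newtheorem{alem}[ateo]{Lemma}
\newtheorem{aprop}[ateo]{Proposition}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newtheorem{rmk}{Remark}

\title{Error comparison and sharp safety factors\\ for the iterated Arnoldi-Tikhonov method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The iterated Arnoldi-Tikhonov method carries out $i$ Tikhonov iterations in a Krylov subspace of dimension $\ell$, with a regularization parameter given by a rule of Raus-Gfrerer type. This paper asks whether, for a fixed matrix and fixed noisy data, a larger $i$ or $\ell$ can give a larger error. We assume that the rule has a solution and is supplied with valid bounds for the noise, the norm of the exact solution, and the Arnoldi approximation error, the last bound being nonincreasing in $\ell$. No source condition is needed. Passing from $i$ to any $j>i$ iterations can increase the error, but at most by the factor $\sqrt{i+1}$, which is within a factor $\sqrt2$ of the best constant. If the tolerance of the $i$-step method alone is multiplied by a safety factor $\tau\ge1$, then the $j$-step method is at least as accurate on every problem if and only if $\tau\ge\sqrt{4i+1}$. When the Krylov subspace is enlarged as well, the error grows at most by the factor $2(i+1)$. For Morozov's discrepancy principle no comparison of this kind holds.
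\end{abstract}

\section{Introduction}
Consider a linear ill-posed equation
\begin{equation}\label{eq}
Tx=y
\end{equation}
with desired solution $x^\dagger$, and suppose that we are given data $y^\delta$ with $\|y-y^\delta\|\le\delta$. After discretization, $T$ is a large and ill-conditioned square matrix. The Arnoldi-Tikhonov (AT) method \cite{calvetti,gazzola} replaces it by a low-rank matrix obtained from $\ell$ steps of the Arnoldi process, and applies Tikhonov regularization to the resulting problem.

Ramlau and Reichel \cite{ramlau} analyzed this method with a parameter choice rule of Neubauer \cite{neubauer}, which adapts the rule of Raus \cite{raus} and Gfrerer \cite{gfrerer} to inexact operators. Bianchi, Donatelli, Furch\`i, and Reichel \cite{iAT} introduced the iterated Arnoldi-Tikhonov (iAT) method, which performs $i$ Tikhonov iterations in the same Krylov subspace and adjusts the rule to $i$. They treat the Golub-Kahan analogue in \cite{iGKT}; other recent combinations of Krylov and Tikhonov methods appear in \cite{kindermann,verma}. The additional iterations are almost free, and they are reported in \cite{iAT} to improve the accuracy considerably.

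One therefore would like to know whether there is any risk in iterating. Can a larger $i$, or a larger $\ell$, give a worse solution \emph{for the data at hand}, and by how much? Convergence rates do not decide this. They bound each error from above, and on a particular problem the AT method may be far more accurate than its bound.

Three groups of results come close to the question. First, for fixed $i$ and $\ell$, the error is a monotone function of the regularization parameter above the value chosen by the rule \cite{neubauer,iAT}. Monotonicity of this type underlies the monotone error rule \cite{tautenhahn,hamarik}. It concerns a single regularization path, whereas a change of $i$ or $\ell$ changes both the path and the chosen parameter. Second, the Raus-Gfrerer rule is quasi-optimal \cite{raushamarik}. There the benchmark contains the worst possible effect of the noise, and not the error that another method commits on the same data. Third, instance-wise comparisons with ridge regression are known in statistics \cite{dhillon,ali,wu}, and recently for general monotone spectral filters \cite{kim}. They compare risks averaged over random noise, with parameters that are matched a priori or tuned optimally.

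The present paper compares the computed solutions themselves, for each noise vector, with both parameters chosen by the rule. Let $e_{\ell,i}$ be the error of the iAT method. Under the assumptions of Section~\ref{sec:pre}, and provided that the rule has a solution, we show that
\[
e_{\ell,j}\le\sqrt{i+1}\;e_{\ell,i},\qquad
e_{\ell',j}\le 2(i+1)\,e_{\ell,i}\qquad\text{for all } j\ge i,\ \ell'\ge\ell .
\]
In particular, no number of iterations makes the error more than $\sqrt2$ times that of the AT method. The growth of the first constant with $i$ is unavoidable: one additional iteration can increase the error by a factor larger than $\sqrt{(i+1)/2}$. We also determine exactly the safety factors in the rule for which further iterations never increase the error. It follows that the iAT method is at least as accurate as the AT method of \cite{ramlau} whenever $\|x^\dagger\|h_\ell\ge\frac{1+\sqrt5}{2}\delta$, where $h_\ell$ bounds the Arnoldi approximation error, and that this constant is sharp. We are not aware of earlier comparisons of this kind, even for iterated Tikhonov regularization without projection.

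Section~\ref{sec:pre} states the assumptions, and Section~\ref{sec:iAT} recalls the iAT method and identifies its limit as $i\to\infty$. The comparison results are in Section~\ref{sec:res}. Section~\ref{sec:ex} contains examples and Section~\ref{sec:end} some closing remarks. The underlying estimates are proved, in Hilbert spaces, in Appendix~\ref{sec:app}.

\section{Preliminary notation and assumptions}\label{sec:pre}
Until the appendix, $T\in\R^{n\times n}$ is the discretized operator, $\|\cdot\|$ is the Euclidean or spectral norm, and $^*$ denotes transposition. The discretization error, which is studied in \cite{ramlau,iAT}, is common to all the methods compared here, and we let $x^\dagger\in\R^n$ be the desired solution of the discrete problem. Arithmetic is exact. We assume that bounds $\delta>0$ and $E$ are known such that
\begin{equation}\tag{H1}\label{H1}
\|Tx^\dagger-y^\delta\|\le\delta,\qquad \|x^\dagger\|\le E .
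\end{equation}

The Arnoldi process produces a matrix $V_\ell$ whose columns are an orthonormal basis of
\[
\mathcal K_\ell=\spn\{y^\delta,Ty^\delta,\dots,T^{\ell-1}y^\delta\},
\]
together with a decomposition $TV_\ell=V_{\ell+1}H_{\ell+1,\ell}$. With $P_\ell\coloneqq V_\ell V_\ell^*$, the \emph{Arnoldi approximation} of $T$ is
\[
T^{(\ell)}\coloneqq TP_\ell=V_{\ell+1}H_{\ell+1,\ell}V_\ell^* .
\]
The first expression is meaningful also when $\mathcal K_\ell$ is invariant under $T$, for instance when $\ell=n$, and we allow this case. We assume that there are known bounds
\begin{equation}\tag{H2}\label{H2}
\|T-T^{(\ell)}\|\le h_\ell,\qquad h_1\ge h_2\ge\dots\ge0 .
\end{equation}
The exact values $\|T(I-P_\ell)\|$ are nonincreasing, so they are admissible. Let $\mathcal R_\ell$ be the orthogonal projector onto $\Range(T^{(\ell)})$. Then
\begin{equation}\label{eta}
\|T^{(\ell)}x^\dagger-\mathcal R_\ell y^\delta\|\le\|T^{(\ell)}x^\dagger-y^\delta\|\le Eh_\ell+\delta\eqqcolon\eta_\ell .
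\end{equation}
Hypotheses \eqref{H1} and \eqref{H2} are in force throughout Sections~\ref{sec:iAT} and~\ref{sec:res}.

\section{The iterated Arnoldi-Tikhonov (iAT) method}\label{sec:iAT}
\subsection{Definition and parameter choice}
For $\alpha>0$, the iAT iterates \cite{iAT} are defined by $x^\ell_{\alpha,0}=0$ and
\[
x^\ell_{\alpha,i}\coloneqq\underset{x\in\R^n}{\operatorname{argmin}}\ \|T^{(\ell)}x-y^\delta\|^2+\alpha\|x-x^\ell_{\alpha,i-1}\|^2,\qquad i\ge1 .
\]
The AT method is the case $i=1$. Let $\sigma_k$ be the positive singular values of $T^{(\ell)}$, and let $\hat y_k$ be the coefficients of $y^\delta$ along the corresponding left singular vectors. Both are obtained from the small matrix $H_{\ell+1,\ell}$ and $\|y^\delta\|$. Given a \emph{safety factor} $\tau\ge1$, the parameter $\alpha_i$ is the solution of
\begin{equation}\label{rule}
f_{\ell,i}(\alpha)\coloneqq\sum_k\Bigl(1+\frac{\sigma_k^2}{\alpha}\Bigr)^{-2i-1}\hat y_k^2=(\tau\eta_\ell)^2 .
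\end{equation}
A positive solution exists, and is then unique, precisely when
\begin{equation}\label{solv}
\tau\eta_\ell<\|\mathcal R_\ell y^\delta\| .
\end{equation}
In that case we write
\[
e_{\ell,i}(\tau)\coloneqq\|x^\dagger-x^\ell_{\alpha_i,i}\|,\qquad e_{\ell,i}\coloneqq e_{\ell,i}(1).
\]
The rule proposed in \cite{iAT} is \eqref{rule} with $\tau=1$ and $E=\|x^\dagger\|$. The AT method of \cite{ramlau}, as it is used for comparison in \cite{iAT}, has $i=1$ and the right-hand side $(3\|x^\dagger\|h_\ell+\delta)^2$.

\subsection{Infinitely many iterations}
We also admit $i=\infty$. By this we mean asymptotic regularization \cite{engl},
\[
x'(t)=T^{(\ell)*}\bigl(y^\delta-T^{(\ell)}x(t)\bigr),\qquad x(0)=0,
\]
stopped at the time $t_\infty$ that solves $\sum_k\exp(-2t\sigma_k^2)\hat y_k^2=(\tau\eta_\ell)^2$. We put $e_{\ell,\infty}(\tau)\coloneqq\|x^\dagger-x(t_\infty)\|$. The following observation justifies the notation.

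\begin{prop}\label{limit}
Let \eqref{solv} hold. Then $\alpha_i/(2i+1)$ increases strictly to $1/(2t_\infty)$, and $x^\ell_{\alpha_i,i}\to x(t_\infty)$ as $i\to\infty$.
\end{prop}

\begin{proof}
Let $F_N(\gamma)=\sum_k(1+\sigma_k^2/(N\gamma))^{-N}\hat y_k^2$. As $N$ grows, $F_N(\gamma)$ decreases strictly to $F_\infty(\gamma)=\sum_k\exp(-\sigma_k^2/\gamma)\hat y_k^2$, and all these functions are strictly increasing in $\gamma$. Hence the roots $\alpha_i/(2i+1)$ of $F_{2i+1}(\gamma)=(\tau\eta_\ell)^2$ increase strictly to the root $1/(2t_\infty)$ of the limit equation. Thus $i/\alpha_i\to t_\infty$, and the filter factors $1-(1+\sigma_k^2/\alpha_i)^{-i}$ tend to $1-\exp(-t_\infty\sigma_k^2)$.
\end{proof}

\section{Comparison results}\label{sec:res}
The results of this section follow from those of Appendix~\ref{sec:app} with $A=T^{(\ell)}$, $b=\mathcal R_\ell y^\delta$, $x=x^\dagger$, and $\eta=\eta_\ell$; the hypothesis $\|Ax-b\|\le\eta$ made there is \eqref{eta}. Throughout, $i\ge1$ is a finite integer, $j=\infty$ is allowed, and $a_+=\max\{a,0\}$.

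\subsection{Increasing the number of iterations}

\begin{teo}\label{main1}
Let $\eta_\ell<\|\mathcal R_\ell y^\delta\|$ and $j\ge i$. Then, for every $\alpha>0$,
\begin{equation}\label{oracle}
e_{\ell,j}^2\le(i+1)\Bigl(\|x^\dagger-x^\ell_{\alpha,i}\|^2+\frac{(\eta_\ell^2-f_{\ell,i}(\alpha))_+}{\alpha}\Bigr).
\end{equation}
In particular,
\begin{equation}\label{sqrt}
e_{\ell,j}\le\sqrt{i+1}\;e_{\ell,i}.
\end{equation}
Let $c_{i,j}$ be the smallest constant that can replace $\sqrt{i+1}$ in \eqref{sqrt} for all problems. Then
\[
c_{i,j}\ge\frac{i+1}{\sqrt{2i+1}}\quad\text{for every } j>i,\qquad\text{and}\qquad\lim_{i\to\infty}\frac{c_{i,\infty}}{\sqrt{i+1}}=1 .
\]
\end{teo}

\begin{proof}
Inequality \eqref{oracle} is Theorem~\ref{A1}, and the choice $\alpha=\alpha_i$ gives \eqref{sqrt}. The lower bounds come from Proposition~\ref{sharp}(b) and (c). In those examples $A$ is a $2\times2$ diagonal matrix with distinct positive diagonal entries, and $b$ has no zero entry. With $T=A$ and $y^\delta=b$ we therefore have $\mathcal K_2=\R^2$, so they are iAT problems with $\ell=2$, $h_2=0$, and $\delta=\eta$.
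\end{proof}

\begin{rmk}
Without the term $-f_{\ell,i}(\alpha)$, inequality \eqref{oracle} would be a quasi-optimality estimate of the kind studied in \cite{raushamarik}. It is this term that makes the remainder vanish at $\alpha=\alpha_i$. By \eqref{sqrt}, any error bound for $i$ iterations extends to all $j\ge i$ with a constant independent of $j$, and with the same $E$. In comparison, the convergence theorem in the appendix of \cite{iAT} requires $E>(2j+1)\|x^\dagger\|$ for $j$ iterations.
\end{rmk}

\begin{rmk}
The possible gain from iterating is unbounded. For $n=\ell=1$, $T=x^\dagger=y^\delta=1$, $h_1=0$, and $\delta<1$, one finds $e_{1,i}=\delta^{2i/(2i+1)}$. Hence \eqref{sqrt} has no converse.
\end{rmk}

We next determine when the constant can be lowered to $1$.

\begin{teo}\label{main2}
Let $j>i$ and $\tau,\tau'\ge1$. The inequality
\[
e_{\ell,j}(\tau')\le e_{\ell,i}(\tau)
\]
holds for all problems for which both sides are defined if and only if
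\begin{equation}\label{threshold}
\tau^2\ge(2i+1)\tau'^2+2i\tau' .
\end{equation}
For $\tau'=1$, this condition reads $\tau\ge\sqrt{4i+1}$.
\end{teo}

\begin{proof}
Sufficiency is Theorem~\ref{A2}. Necessity follows from Proposition~\ref{sharp}(a), whose examples are iAT problems as explained in the preceding proof.
\end{proof}

\begin{rmk}
The threshold does not depend on $j$. It also shows that no fixed sequence of safety factors $\tau_i\ge1$ makes $e_{\ell,i}(\tau_i)$ nonincreasing in $i$ for all problems, since this would require $\tau_i^2\ge3\tau_{i+1}^2$ for every $i$.
\end{rmk}

\begin{coro}\label{golden}
Let $E=\|x^\dagger\|$ and $3Eh_\ell+\delta<\|\mathcal R_\ell y^\delta\|$. Denote by $e_\ell^{\rm AT}$ the error of the AT method with $\alpha$ given by $f_{\ell,1}(\alpha)=(3Eh_\ell+\delta)^2$. Then $e_{\ell,j}\le\sqrt2\,e_\ell^{\rm AT}$ for all $j\ge1$, and
\[
e_{\ell,j}\le e_\ell^{\rm AT}\qquad\text{whenever}\qquad Eh_\ell\ge\frac{1+\sqrt5}{2}\,\delta .
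\]
For no $j\ge2$ can $(1+\sqrt5)/2$ be replaced by a smaller number.
\end{coro}

\begin{proof}
We have $e^{\rm AT}_\ell=e_{\ell,1}(\tau)$ with $\tau=(3Eh_\ell+\delta)/(Eh_\ell+\delta)\ge1$. The first claim is \eqref{oracle} with $i=1$. The stated condition is equivalent to $\tau\ge\sqrt5$, so the second claim follows from Theorem~\ref{main2} if $j\ge2$, and from Lemma~\ref{mono} if $j=1$.

For sharpness, let $0<\vartheta<(\sqrt5-1)/2$, so that $1+2\vartheta<\sqrt5$. Take $A$, $b$, $x$ from Proposition~\ref{sharp}(a) with $i=1$, $\tau=1+2\vartheta$, and $\tau'=1$. The vector $u=b-Ax$ has norm $1$. For $\epsilon>0$ set
\[
T=\begin{bmatrix}A&\epsilon u\\0&\epsilon^2\end{bmatrix},\qquad
x^\dagger=\begin{bmatrix}x\\ \vartheta/\epsilon\end{bmatrix},\qquad
y^\delta=\begin{bmatrix}b\\0\end{bmatrix},
\]
and let $h_2=\|T-T^{(2)}\|$ and $\delta=\|Tx^\dagger-y^\delta\|$. Then $\mathcal K_2=\R^2\times\{0\}$, and each squared error equals the corresponding one for $A$, $b$, $x$ plus $\vartheta^2/\epsilon^2$. As $\epsilon\to0$, we have $Eh_2\to\vartheta$ and $\delta\to1-\vartheta$, so the two tolerances tend to $1$ and $1+2\vartheta$. The computed solutions depend continuously on the tolerances. Hence $e_{2,j}>e_2^{\rm AT}$ for small $\epsilon$. Finally, $Eh_2/\delta\to\vartheta/(1-\vartheta)$, which can be made arbitrarily close to $(1+\sqrt5)/2$.
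\end{proof}

\subsection{Enlarging the Krylov subspace}
A change of $\ell$ alters the matrix, the projected data, and the tolerance at the same time. Nevertheless, the deterioration that further Arnoldi steps can cause is bounded independently of the problem.

\begin{teo}\label{main3}
Let $\eta_\ell<\|\mathcal R_\ell y^\delta\|$, $\ell'\ge\ell$, and $j\ge i$. Then $e_{\ell',j}$ is defined, and
\[
e_{\ell',j}\le2(i+1)\,e_{\ell,i}.
\]
Moreover, if $\varepsilon=e_{\ell,1}/\|x^\dagger\|$ is the relative error of the AT method, then
\[
e_{\ell',j}\le\sqrt2\,\bigl(1+\sqrt{2\varepsilon}+\varepsilon\bigr)\,e_{\ell,1}\qquad\text{for all } j\ge1 .
\]
\end{teo}

\begin{proof}
We have $\eta_{\ell'}\le\eta_\ell<\|\mathcal R_\ell y^\delta\|\le\|\mathcal R_{\ell'}y^\delta\|$, and $x^\dagger\neq0$ by \eqref{eta}. The number $h=Eh_\ell/\|x^\dagger\|$ satisfies $h\ge h_\ell$ and $\eta_\ell=\|x^\dagger\|h+\delta$. Apply Theorem~\ref{A3} with $P=P_\ell$, $P'=P_{\ell'}$, and $\eta'=\eta_{\ell'}$.
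\end{proof}

\section{Examples}\label{sec:ex}
The examples below illustrate the results and are not used in the proofs.

\begin{exmp}
Let $T=\diag(1,100)$, $x^\dagger=[2,10^4]^*$, $y^\delta=[1,10^6]^*$, $\delta=1$, $\ell=2$, and $h_2=0$. Equation \eqref{rule} and the squared error become
\[
\Bigl(1+\frac1\alpha\Bigr)^{-2i-1}+10^{12}\Bigl(1+\frac{10^4}\alpha\Bigr)^{-2i-1}=\tau^2,\qquad
\Bigl(1+\Bigl(1+\frac1\alpha\Bigr)^{-i}\Bigr)^2+10^8\Bigl(1+\frac{10^4}\alpha\Bigr)^{-2i}.
\]
Table~\ref{tab} lists rounded values. Iterating increases the error by about $13\%$, which is close to the lower bound $2/\sqrt3\approx1.155$ for $c_{1,j}$. As Theorem~\ref{main2} predicts, the errors remain below that of the AT method with $\tau=\sqrt5$.
\end{exmp}

\begin{table}[ht]
\centering
\caption{Example 1 - Parameters and errors.}\label{tab}
\begin{tabular}{cccc}
\toprule
$i$&$\tau$&parameter&$e_{2,i}(\tau)$\\
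\midrule
$1$&$1$&$\alpha=0.959$&$1.77$\\
$2$&$1$&$\alpha=27.7$&$1.93$\\
$\infty$&$1$&$t=1.67\cdot10^{-3}$&$2.00$\\
$1$&$\sqrt5$&$\alpha=1.68$&$2.34$\\
\bottomrule
\end{tabular}
\end{table}

\begin{exmp}
The exponent $2i+1$ in \eqref{rule} is essential. Replacing it by $2i$ gives Morozov's discrepancy principle for the projected problem. Fix $j>i$ and arbitrary safety factors $\tau,\tau'\ge1$ for the $i$-step and the $j$-step method, respectively. Let $\ell=2$, $h_2=0$, $\delta=1$, and, for large $\Lambda$,
\[
T=\diag(1,\sqrt\Lambda),\qquad
y^\delta=\bigl[1,\ \sqrt{\tau^2-4^{-i}}\,(1+\Lambda)^i\bigr]^*,\qquad
y^\delta-Tx^\dagger=[2^{-i},0]^* .
\]
For $i$ iterations the discrepancy principle gives $\alpha=1$, and the squared error is $(\tau^2-4^{-i})/\Lambda$, which tends to $0$ as $\Lambda\to\infty$. For $j$ iterations and any fixed parameter, the residual norm tends to a number smaller than $1$. The chosen $\alpha$ therefore tends to $\infty$ (for $j=\infty$, the stopping time tends to $0$). Hence the first entry of the computed solution tends to $0$, while that of $x^\dagger$ is $1-2^{-i}$. The ratio of the two errors is unbounded.
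\end{exmp}

\begin{exmp}
Proposition~\ref{limit} provides a check on computed parameters. For the Phillips problem with $\ell=10$, Table~1 of \cite{iAT} reports $\alpha=3.72$, $280$, $33.3$, $10.4$, $5.80$ for $i=1$, $50$, $100$, $150$, $200$. These numbers cannot all solve \eqref{rule}, because $\alpha_i/(2i+1)$ must increase. For each of the last three, $\alpha^{2i+1}\approx10^{306}$, which is close to the largest double precision number. This suggests an overflow in the evaluation of $\alpha^{2i+1}$, although we have not examined the code. Our theorems concern exact solutions of \eqref{rule} and should not be applied to those entries. Evaluating $f_{\ell,i}$ in the form \eqref{rule} avoids the large power.
\end{exmp}

\section{Conclusion and extensions}\label{sec:end}
With the rule \eqref{rule} and valid error bounds, further Tikhonov iterations and further Arnoldi steps increase the error at most by a factor that depends only on the initial number of iterations. Condition \eqref{threshold} describes exactly when further iterations cannot increase it at all. The upper bounds use only that the solution subspaces are nested. They therefore hold also for the iterated Golub-Kahan-Tikhonov method \cite{iGKT} with the rule \eqref{rule}, and for iterated Tikhonov regularization without projection.

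We have not determined $c_{i,j}$ for fixed $i$; for $i=1<j$ it lies in $[2/\sqrt3,\sqrt2]$. Nor do we claim that the constant $2(i+1)$ in Theorem~\ref{main3} is sharp. The variant of the rule in which $E$ is replaced by a multiple of the norm of the computed solution is not covered by our analysis.

\appendix
\numberwithin{equation}{section}
\section{Appendix}\label{sec:app}
Let $A\colon\mathcal X\to\mathcal Y$ be a bounded linear operator between real separable Hilbert spaces, and let
\[
b\in\overline{\Range(A)},\qquad x\in\mathcal X,\qquad u\coloneqq b-Ax,\qquad\|u\|\le\eta,\qquad0<\eta<\|b\| .
\]
To treat finite and infinite $j$ together, we use $t=j/\alpha$ as the parameter. For $t>0$ and $\mu>0$, define
\[
q=(1+t\mu/j)^{-1},\quad s=q^j\quad\text{if } j<\infty,\qquad\qquad
q=1,\quad s=\exp(-t\mu)\quad\text{if } j=\infty .
\]
By the polar decomposition and the spectral theorem, we may identify both $\ker(A)^\perp$ and $\overline{\Range(A)}$ with a space $L^2(\Omega)$, on which $A$ acts as multiplication by $\sqrt\mu$ for a bounded function $\mu>0$. For a matrix this is the singular value decomposition, and the integrals below are finite sums. The $j$th Tikhonov iterate with $\alpha=j/t$, or the result of asymptotic regularization if $j=\infty$, is $x_j(t)=(1-s)b/\sqrt\mu$. If $x_{\ker}$ denotes the component of $x$ in $\ker(A)$, then
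\begin{equation}\label{rep}
\|x-x_j(t)\|^2=\|x_{\ker}\|^2+\int\frac{(u-sb)^2}{\mu}.
\end{equation}
The function
\[
\varphi_j(t)\coloneqq\int qs^2b^2
\]
is continuous and decreases strictly from $\|b\|^2$ to $0$. For $\tau\ge1$ with $\tau\eta<\|b\|$, let $\hat x_j(\tau)$ be $x_j(t)$ at the solution of $\varphi_j(t)=\tau^2\eta^2$, and let $\hat x_j\coloneqq\hat x_j(1)$. Table~\ref{tabnot} relates this notation to that of the main text.

\begin{table}[ht]
\centering
\caption{Correspondence of notation.}\label{tabnot}
\begin{tabular}{lccccccc}
\toprule
Appendix&$A$&$b$&$x$&$\eta$&$x_i(i/\alpha)$&$\varphi_i(i/\alpha)$&$\|x-\hat x_i(\tau)\|$\\
Main text&$T^{(\ell)}$&$\mathcal R_\ell y^\delta$&$x^\dagger$&$\eta_\ell$&$x^\ell_{\alpha,i}$&$f_{\ell,i}(\alpha)$&$e_{\ell,i}(\tau)$\\
\bottomrule
\end{tabular}
\end{table}

Dividing $A$, $b$, and $\eta$ by $\sqrt\alpha$, and multiplying $t$ by $\alpha$, leaves all computed solutions unchanged. We may thus always assume that the $i$-step method uses $\alpha=1$. We write
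\[
r=(1+\mu)^{-1},\qquad p=r^i,\qquad w=\mu q .
\]
Then $r$ and $p$ are the functions $q$ and $s$ of that method, its solution is $x_i(i)$, and $\varphi_i(i)=\int rp^2b^2$. Note that $1-r=\mu r$.

\subsection{Error estimates}
The first lemma is known; see \cite[Proposition 3.6]{neubauer}, \cite{tautenhahn}, and \cite[Proposition 1]{iAT}. We include the short proof.

\begin{alem}\label{mono}
The error $\|x-x_j(t)\|$ is nonincreasing in $t$ as long as $\varphi_j(t)\ge\eta^2$.
\end{alem}

\begin{proof}
Since $\partial s/\partial t=-\mu qs$ and $q\le1$, equation \eqref{rep} gives
\[
\frac12\frac{d}{dt}\|x-x_j(t)\|^2=\int uqsb-\varphi_j(t)\le\eta\sqrt{\varphi_j(t)}-\varphi_j(t). \qedhere
\]
\end{proof}

\begin{alem}\label{scalar}
Let $0<t\le j$. Then $q\ge r$, and for every real $k$ with $0\le k\le j$,
\begin{equation}\label{sbounds}
\exp(-t\mu)\le s\le r^k\exp((k-t)w).
\end{equation}
\end{alem}

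\begin{proof}
The inequality $q\ge r$ and the lower bound are immediate. Let $j<\infty$ and $\zeta=t/j$. Then $q/r=1+(1-\zeta)w$ and $q=1-\zeta w$, so that
\[
\log(s/r^k)=k\log(q/r)+(j-k)\log q\le\bigl(k(1-\zeta)-(j-k)\zeta\bigr)w=(k-t)w .
\]
For $j=\infty$, the upper bound follows from $\log(1+\mu)\le\mu$.
\end{proof}

We also use the elementary inequality
\begin{equation}\label{log}
\log z\ge\frac{2(z-1)}{z+1},\qquad z\ge1 .
\end{equation}
In the next two proofs we add multiples of the noise constraint and of the parameter equations to the desired inequality, so that it holds pointwise in $\mu$. This is the usual multiplier argument for quadratic constraints \cite{polik}. The difficulty lies in finding multipliers that work for all $\mu$.

\begin{ateo}\label{A1}
Let $1\le i\le j\le\infty$ with $i$ finite. For every $\alpha>0$,
\[
\|x-\hat x_j\|^2\le(i+1)\Bigl(\|x-x_i(i/\alpha)\|^2+\frac{(\eta^2-\varphi_i(i/\alpha))_+}{\alpha}\Bigr).
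\]
\end{ateo}

\begin{proof}
Assume that $\alpha=1$. Let $t_j$ solve $\varphi_j(t_j)=\eta^2$, and put
\[
t=\min\{t_j,i\},\qquad\theta=1-t/i\in[0,1),\qquad\lambda=i/2,\qquad m=\theta(\lambda+1).
\]
We claim that, for all $\mu>0$ and all real numbers $u$ and $b$,
\begin{equation}\label{point1}
(u-sb)^2\le(i+1)(u-pb)^2+\lambda\mu(u^2-rp^2b^2)+m\mu(qs^2-rp^2)b^2 .
\end{equation}
Dividing by $\mu$ and integrating then gives
\[
\|x-x_j(t)\|^2\le(i+1)\|x-x_i(i)\|^2+\lambda\bigl(\eta^2-\varphi_i(i)\bigr)+m\bigl(\varphi_j(t)-\varphi_i(i)\bigr).
\]
Either $\varphi_j(t)=\eta^2$ or $m=0$. Hence the last two terms add up to $(\lambda+m)(\eta^2-\varphi_i(i))$, where $0<\lambda+m\le i+1$. Since $\|x-\hat x_j\|\le\|x-x_j(t)\|$ by Lemma~\ref{mono}, the theorem follows.

It remains to prove \eqref{point1}. It is clear for $b=0$. Otherwise, by homogeneity, let $pb=1$, and write $u=1+v$, $\rho=s/p$, and $d=\rho-1$. The right-hand side minus the left-hand side equals
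\[
\lambda(2+\mu)v^2+2(d+\lambda\mu)v-d^2+\lambda\mu^2r+m\mu(q\rho^2-r).
\]
Its minimum over $v$ is
\[
G=\lambda\mu^2r+m\mu(q\rho^2-r)-d^2-\frac{(d+\lambda\mu)^2}{\lambda(2+\mu)} .
\]

\emph{Case $\rho\ge1$.} By the Cauchy-Schwarz inequality,
\[
\frac{(d+\lambda\mu)^2}{\lambda+\lambda(1+\mu)}\le\frac{d^2}{\lambda}+\lambda\mu^2r .
\]
Using $r\le q$ and $m=(1+1/\lambda)(i-t)/2$, we obtain
\[
G\ge mw(\rho^2-1)-\Bigl(1+\frac1\lambda\Bigr)d^2
=\Bigl(1+\frac1\lambda\Bigr)\frac{\rho^2-1}{2}\Bigl((i-t)w-\frac{2(\rho-1)}{\rho+1}\Bigr).
\]
This is nonnegative by \eqref{log}, because \eqref{sbounds} with $k=i$ gives $\log\rho\le(i-t)w$.

\emph{Case $\rho<1$.} Put
\[
\epsilon=1-\rho,\qquad\chi=1-\rho^2=\epsilon(2-\epsilon),\qquad\omega=\frac{\mu}{2+\mu},\qquad\xi=i\mu(\omega-\theta).
\]
By \eqref{log}, $\log(1+\mu)\ge\mu(1-\omega)$. Applying \eqref{log} to $1/\rho$ and using the lower bound in \eqref{sbounds}, we get
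\[
\frac{2\epsilon}{2-\epsilon}\le-\log\rho\le t\mu-i\log(1+\mu)\le\xi .
\]
Since $0<\chi<1$, it follows that
\begin{equation}\label{xi}
\xi\ge\xi\chi\ge2\epsilon^2 .
\end{equation}
Expanding the square in $G$, with $d=-\epsilon$, and using $q\ge r$ yields
\begin{equation}\label{Glow}
G\ge\mu r(\lambda\omega-m\chi)+2\omega\epsilon-\epsilon^2-\frac{(1-\omega)\epsilon^2}{i}.
\end{equation}
Now $\lambda\omega-m\chi\ge\lambda(\omega-\theta)+(\omega-\theta)\chi-\omega\chi$, because $\chi\le1$. Hence, by \eqref{xi},
\[
\mu r(\lambda\omega-m\chi)\ge\frac{r\xi}{2}+\frac{r\xi\chi}{i}-\mu r\omega\chi\ge r\epsilon^2+\frac{2r\epsilon^2}{i}-\mu r\omega\chi .
\]
We insert this into \eqref{Glow} and use $2r\ge1-\omega$, $1-r=\mu r$, and $2\omega=\mu r(1+\omega)$. The result is
\[
G\ge\mu r\bigl((1+\omega)\epsilon-\epsilon^2-\omega\chi\bigr)=\mu r(1-\omega)\epsilon(1-\epsilon)\ge0 . \qedhere
\]
\end{proof}

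\begin{ateo}\label{A2}
Let $1\le i<j\le\infty$. If $\tau,\tau'\ge1$ satisfy \eqref{threshold} and $\tau\eta<\|b\|$, then
\[
\|x-\hat x_j(\tau')\|\le\|x-\hat x_i(\tau)\| .
\]
\end{ateo}

\begin{proof}
Scale so that $\hat x_i(\tau)=x_i(i)$, and let $t_j$ solve $\varphi_j(t_j)=\tau'^2\eta^2$. Put $t=\min\{t_j,i+1\}\le j$ and
\[
(\lambda,m)=\begin{cases}
(i\tau'+t,\ 2i+1+i/\tau'-t)&\text{if } t_j\le i+1,\\
(i+2,\ 0)&\text{if } t_j>i+1 .
\end{cases}
\]
With $z=p/s$, we claim that for all $\mu>0$,
\begin{equation}\label{point2}
\mu(rz^2-1)+m\mu w\ge\frac{(z-1)^2}{\lambda}.
\end{equation}
Assume this for the moment. By \eqref{rep}, the identity $p^2/\mu=rp^2+rp^2/\mu$, and Young's inequality,
\begin{align*}
\|x-x_i(i)\|^2-\|x-x_j(t)\|^2
&=\int\Bigl(\frac{p^2-s^2}{\mu}\,b^2-2u\,\frac{p-s}{\mu}\,b\Bigr)\\
&\ge\tau^2\eta^2-\lambda\eta^2+\int\Bigl(\frac{rp^2-s^2}{\mu}-\frac{(p-s)^2}{\lambda\mu^2}\Bigr)b^2\\
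&\ge\tau^2\eta^2-\lambda\eta^2-m\varphi_j(t)=(\tau^2-\lambda-m\tau'^2)\eta^2 .
\end{align*}
In the last line we used \eqref{point2} multiplied by $s^2/\mu^2$, and the fact that $t=t_j$ or $m=0$. The final expression is nonnegative by \eqref{threshold}, because $\lambda+m\tau'^2$ equals $(2i+1)\tau'^2+2i\tau'-t(\tau'^2-1)$ in the first case and $i+2\le4i+1$ in the second. Lemma~\ref{mono} allows us to pass from $t$ to $t_j$, which proves the theorem.

We turn to \eqref{point2}. From $1/z\ge s\ge1-t\mu$ and $\lambda\ge1+t$, we have
\[
1-1/z\le\min\{1,t\mu\}\le(1-r)\cdot1+r\cdot t\mu=(1+t)\mu r\le\lambda\mu r .
\]
Consequently,
\begin{equation}\label{aux}
\mu rz(z-1)\ge(z-1)^2/\lambda\qquad\text{if } z\ge1 .
\end{equation}

\emph{Case $t_j>i+1$.} Inequality \eqref{sbounds} with $k=t=i+1$ gives $z\ge1+\mu$. Thus $rz^2-1\ge rz(z-1)$, and \eqref{aux} applies.

\emph{Case $t_j\le i+1$ and $z\ge1$.} Here $m\ge1$ and $w\ge\mu r=1-r$. The left-hand side of \eqref{point2} is therefore at least $\mu r(z^2-1)\ge\mu rz(z-1)$, and \eqref{aux} applies again.

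\emph{Case $t_j\le i+1$ and $z<1$.} Inequality \eqref{sbounds} with $k=i$ and with $k=i+\frac12$ gives
\[
0<1-z\le(i-t)w\le iw,\qquad rz^2-1\ge-(2i+1-2t)w .
\]
Hence the left-hand side of \eqref{point2} is at least $i\mu w/\tau'$, and the right-hand side is at most $iw^2/\tau'$. Since $w\le\mu$, the claim follows.
\end{proof}

\subsection{Nested subspaces}
Let $T\colon\mathcal X\to\mathcal Y$ be bounded, and let $P$ and $P'$ be orthogonal projectors in $\mathcal X$ with $\Range(P)\subseteq\Range(P')$. Put $A=TP$ and $A'=TP'$. Let $b$ and $b'$ be the orthogonal projections of $y^\delta$ onto $\overline{\Range(A)}$ and $\overline{\Range(A')}$. In this subsection, primed quantities refer to $A'$, $b'$, and $\eta'$.

\begin{ateo}\label{A3}
Suppose that $\|Tx-y^\delta\|\le\delta$ and $\|T(I-P)\|\le h$. Let $E=\|x\|$ and $\eta=Eh+\delta<\|b\|$, and let $\eta'>0$ satisfy $\|A'x-b'\|\le\eta'\le\eta$. Then, for $1\le i\le j\le\infty$ with $i$ finite,
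\[
\|x-\hat x_j'\|\le2(i+1)\|x-\hat x_i\| .
\]
For $i=1$, the factor may be replaced by $\sqrt2(1+\sqrt{2\varepsilon}+\varepsilon)$, where $\varepsilon=\|x-\hat x_1\|/E$.
\end{ateo}

\begin{proof}
Scale $T$, $y^\delta$, $h$, $\delta$, and $\eta'$ so that $\hat x_i$ is computed with $\alpha=1$. Let $z_k$ and $z_k'$ be the Tikhonov iterates with $\alpha=1$ for the two problems. Thus $z_0=z_0'=0$, $z_i=\hat x_i$, and
\begin{equation}\label{steps}
z_k-z_{k-1}=PT^*(y^\delta-Tz_k),\qquad z'_k-z'_{k-1}=P'T^*(y^\delta-Tz'_k).
\end{equation}
Write $e_k=\|x-z_k\|$ and $e=e_i$. The idea is that the term $Eh$ in the tolerance forces $e$ to be large enough to absorb the effect of enlarging the subspace.

\emph{Step 1: a lower bound for $e$.} The vector $z_k$ minimizes $\|Av-b\|^2+\|v-z_{k-1}\|^2$ over $v\in\mathcal X$, with minimal value
\[
M_k=\|Az_k-b\|^2+\|z_k-z_{k-1}\|^2=\int r^{2k-1}b^2 .
\]
In particular, $M_k\ge M_{i+1}=\eta^2$ for $k\le i+1$. Expanding the quadratic function around its minimizer and evaluating at $v=x$ gives
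\begin{equation}\label{prox}
\|Ax-b\|^2+e_{k-1}^2\ge M_k+e_k^2 .
\end{equation}
Let $a=\|(I-P)x\|$. Then $e_k\ge a$ for all $k$, and
\[
\|Ax-b\|\le\|Ax-y^\delta\|\le\delta+ha\le\eta .
\]
Moreover $a<E$, since $Px=0$ would imply $\|b\|\le\eta$. With $\kappa\coloneqq h\eta/E$, it follows for $1\le k\le i+1$ that
\[
e_{k-1}^2-e_k^2\ge\eta^2-(\delta+ha)^2=h(E-a)\bigl(2\delta+h(E+a)\bigr)\ge\kappa(E^2-a^2).
\]
Summing over $k$ gives $E^2-a^2\ge(i+1)\kappa(E^2-a^2)$, and the case $k=i+1$ gives $e^2\ge a^2+\kappa(E^2-a^2)$. Together with $\eta\ge Eh$, this shows that
\begin{equation}\label{kappa}
h^2\le\kappa\le\frac1{i+1},\qquad\kappa E^2\le e^2,\qquad e_{i+1}\le e\le E .
\end{equation}

\emph{Step 2: the change of the iterates.} Let $d_k=z_k'-z_k$ and $d=d_i$. By \eqref{steps},
\[
(I+A'^*A')d_k=d_{k-1}+(P'-P)T^*(y^\delta-Tz_k).
\]
Since $\|(P'-P)T^*\|=\|P'(I-P)T^*\|\le h$, we obtain $\|d\|\le h\sum_{k=1}^i\|y^\delta-Tz_k\|$. Adding $\|y^\delta-b\|^2$ to both sides of \eqref{prox} yields
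\begin{equation}\label{res}
\|y^\delta-Tz_k\|^2+\|z_k-z_{k-1}\|^2\le\eta^2+e_{k-1}^2-e_k^2 .
\end{equation}
By the Cauchy-Schwarz inequality, $h\eta=\kappa E$, and \eqref{kappa},
\begin{equation}\label{dbound}
\|d\|^2\le ih^2(i\eta^2+E^2-e^2)\le i\kappa E^2(i\kappa+1-\kappa)\le\frac{2i^2}{i+1}\,e^2 .
\end{equation}

\emph{Step 3: the change of the parameter equation.} Let $\psi=b-Az_{i+1}$ and $g=(P'-P)T^*\psi$. Then
\[
A^*\psi=z_{i+1}-z_i,\qquad A'^*\psi=A^*\psi+g,\qquad g\perp A^*\psi,
\]
and
\[
\langle\psi,b-Az_i\rangle=\|\psi\|^2+\|A^*\psi\|^2=M_{i+1}=\eta^2 .
\]
In particular, by \eqref{kappa},
\begin{equation}\label{gbound}
\|g\|\le h\eta=\kappa E\le e/\sqrt{i+1}.
\end{equation}
We have $\varphi_i'(i)=\|b'-A'z'_{i+1}\|^2+\|z'_{i+1}-z_i'\|^2$. Apply the inequality $\|v\|^2\ge2\langle v_0,v\rangle-\|v_0\|^2$ to these two terms, with $v_0=\psi$ and $v_0=A'^*\psi$, respectively. Since $\langle\psi,b'\rangle=\langle\psi,b\rangle$ and $A'z_i'=Az_i+A'd$, we find
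\begin{align*}
\varphi_i'(i)&\ge2\langle\psi,b'-A'z_i'\rangle-\|\psi\|^2-\|A'^*\psi\|^2\\
&=\eta^2-2\langle z_{i+1}-z_i+g,d\rangle-\|g\|^2 .
\end{align*}
Because $\eta'\le\eta$, this implies
\begin{align*}
\|x-z_i'\|^2+\eta'^2-\varphi_i'(i)&\le e^2-2\langle x-z_{i+1},d\rangle+\|d+g\|^2\\
&\le e^2+2e\|d\|+(\|d\|+\|g\|)^2\eqqcolon Q .
\end{align*}
Also $\|x-z_i'\|^2\le(e+\|d\|)^2\le Q$. Theorem~\ref{A1}, applied to the primed problem with $\alpha=1$, now gives
\[
\|x-\hat x_j'\|^2\le(i+1)Q .
\]

\emph{Step 4: the constants.} By \eqref{dbound} and \eqref{gbound},
\[
2\|d\|\le2\sqrt{2i}\,e\le(2i+1)e,\qquad(\|d\|+\|g\|)^2\le\frac{(\sqrt2\,i+1)^2}{i+1}\,e^2\le2(i+1)e^2 .
\]
Thus $Q\le4(i+1)e^2$, which proves the first assertion.

For $i=1$, we have $\kappa\le\varepsilon^2$ by \eqref{kappa}, and $\|z_1\|\ge E-e\ge0$. Then \eqref{res} gives
\[
\|d\|^2\le h^2\bigl(\eta^2+2e(E-e)\bigr)\le\kappa^2E^2+2\kappa e(E-e)\le\varepsilon(2-\varepsilon)e^2 ,
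\]
while $\|g\|\le\kappa E\le\varepsilon e$. The second assertion follows from $Q\le(e+\|d\|+\|g\|)^2$.
\end{proof}

\subsection{Sharpness}
We now consider problems in $\R^2$ for which $A=\diag(\sqrt\mu,\sqrt\Lambda)$ with $0<\mu<\Lambda$, and both entries of $b$ are positive. We write $r=(1+\mu)^{-1}$ and specify $x$ through $u=b-Ax$. Let $\tilde c_{i,j}$ be the supremum of $\|x-\hat x_j\|/\|x-\hat x_i\|$ over these problems.

\begin{aprop}\label{sharp}
Let $1\le i<j\le\infty$.
\begin{itemize}
\item[(a)] If $\tau,\tau'\ge1$ violate \eqref{threshold}, then there is such a problem with $\|u\|=\eta=1$ and $\|x-\hat x_j(\tau')\|>\|x-\hat x_i(\tau)\|$.
\item[(b)] $\tilde c_{i,j}^{\,2}\ge(i+1)^2/(2i+1)$.
\item[(c)] $\liminf_{i\to\infty}\tilde c_{i,\infty}^{\,2}/i\ge1$.
\end{itemize}
\end{aprop}

\begin{proof}
In (a) we may assume that $\tau\ge\tau'$. Indeed, the pair $(\tau',\tau')$ also violates \eqref{threshold}, and by Lemma~\ref{mono} a decrease of $\tau\ge1$ does not increase $\|x-\hat x_i(\tau)\|$. In (b) we take $\tau=\tau'=1$. For both parts, let $\eta=1$ and
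\[
N=\tau^2-r^{2i+1}\tau'^2>0,\qquad b=\bigl[\tau',\ \sqrt{N(1+\Lambda)^{2i+1}}\bigr]^*,\qquad u=[u_1,0]^*,\quad|u_1|\le1 .
\]
Then $\varphi_i(i)=\tau^2$, so $\hat x_i(\tau)=x_i(i)$. Let $\Lambda\to\infty$. Since $j>i$, the contribution of the second entry to $\varphi_j(t)$ tends to $0$ for each fixed $t>0$. Hence $\varphi_j(t)$ has a limit smaller than $\tau'^2$, and the solution of $\varphi_j(t)=\tau'^2$ tends to $0$. By \eqref{rep},
\[
\liminf_{\Lambda\to\infty}\|x-\hat x_j(\tau')\|^2\ge\frac{(\tau'-u_1)^2}{\mu},\qquad
\lim_{\Lambda\to\infty}\|x-\hat x_i(\tau)\|^2=\frac{(r^i\tau'-u_1)^2}{\mu}+N .
\]
For (a), take $u_1=-1$. As $\mu\to0$, the difference of the two right-hand sides tends to
\[
2i\tau'(\tau'+1)+\tau'^2-\tau^2>0 .
\]
For (b), take $u_1=1-v\mu$ with $v=(i+1)^2/i$. As $\mu\to0$, the quotient of the two right-hand sides tends to
\[
\frac{v^2}{(v-i)^2+2i+1}=\frac{(i+1)^2}{2i+1}.
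\]

For (c), fix $\Lambda>0$ and $\vartheta$ with $\log(1+\Lambda)/\Lambda<\vartheta<1$. Put
\[
t=\vartheta\bigl(i+\tfrac12\bigr),\qquad
\beta=\bigl((1+\Lambda)\exp(-\vartheta\Lambda)\bigr)^{2i+1}<1,\qquad
N=\frac{\exp(-2t\mu)-r^{2i+1}}{1-\beta}.
\]
As $\mu\to0$, we have $N/\mu\to(2i+1)(1-\vartheta)/(1-\beta)$, so $N>0$ for small $\mu$. Let
\[
b=\bigl[1,\ \sqrt{N(1+\Lambda)^{2i+1}}\bigr]^*,\qquad u=\bigl[r^{i+1/2},\ \sqrt N\bigr]^*,\qquad\eta=\|u\| .
\]
Then $\varphi_i(i)=r^{2i+1}+N=\eta^2$ and $\varphi_\infty(t)=\exp(-2t\mu)+\beta N=\eta^2$. By \eqref{rep},
\[
\|x-\hat x_\infty\|^2\ge\frac{(\exp(-t\mu)-r^{i+1/2})^2}{\mu},\qquad
\|x-\hat x_i\|^2=\frac{(r^i-r^{i+1/2})^2}{\mu}+N\,\frac{(\sqrt{1+\Lambda}-1)^2}{\Lambda}.
\]
Dividing both expressions by $\mu$ and letting $\mu\to0$ gives
\[
\tilde c_{i,\infty}^{\,2}\ge(1-\vartheta)^2\bigl(i+\tfrac12\bigr)^2
\Bigl(\frac14+\frac{(2i+1)(1-\vartheta)}{1-\beta}\cdot\frac{(\sqrt{1+\Lambda}-1)^2}{\Lambda}\Bigr)^{-1}.
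\]
Let first $i\to\infty$, so that $\beta\to0$, and then $\vartheta\searrow\log(1+\Lambda)/\Lambda$. We obtain
\[
\liminf_{i\to\infty}\frac{\tilde c_{i,\infty}^{\,2}}{i}\ge\frac{\Lambda-\log(1+\Lambda)}{2(\sqrt{1+\Lambda}-1)^2},
\]
and the right-hand side tends to $1$ as $\Lambda\to0$.
\end{proof}

\end{document}
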